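# How Often Can Nonlinear Shrinkage Be Beaten? Superefficiency for Large Normal Covariance Matrices under Stein's Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2013) found the smallest limit of Stein's loss that can be reached by shrinking sample eigenvalues. This paper measures how far arbitrary estimators can go below that limit. The data are normal, the ratio of dimension $p$ to sample size converges to a positive number other than one, and the population eigenvalues are bounded away from zero and infinity, with a nondegenerate limiting distribution. There are four results.

1. For any fixed $\varepsilon>0$ smaller than the limit, the largest set of population eigenvector orientations on which an estimator can gain $\varepsilon$ has Haar measure $\exp\{-\Theta(p^2)\}$. This remains true if the best of $\exp\{o(p^2)\}$ estimators is chosen with hindsight.
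2. If the limiting sample spectrum has regular edges and no cusp, the coefficient of $p^2$ has exact order $\varepsilon$ as $\varepsilon\to0$.
3. If it has regular edges and exactly one cusp, the corresponding coefficient for choice with hindsight has exact order $\varepsilon^{4/3}$.
4. For a weakly dense class of spectra, and for risk levels below an explicit threshold, the coefficient is given by an explicit formula. For inverse Marčenko–Pastur spectra, the formula covers every level of improvement.

KEY WORDS: Large-dimensional asymptotics, nonlinear shrinkage, rate distortion, Stein's loss, superefficiency.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When variables are about as numerous as observations, a covariance matrix generally cannot be estimated consistently, and the relevant question is how small the limiting loss can be made. Stein (1986) proposed to keep the sample eigenvectors and adjust the eigenvalues. Ledoit and Wolf (2013), building on Ledoit and Péché (2011), identified the best adjustment under Stein's loss, computed its limiting loss $\mathcal L^*$, and proposed a feasible version.

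Later work has refined this theory in several directions. Latimer and Robinson (2023) and Lin and Pan (2024) obtain rates of convergence, and Li et al. (2026) study fluctuations of the Frobenius loss. These results concern rotation-equivariant estimators. For general estimators, the known justification is Bayesian: shrinkage is optimal on average when the population eigenvectors are uniformly distributed. See Bun et al. (2017), and Semerjian (2024) for the additive analogue.

Optimality on average leaves three questions open.

1. An estimator might beat $\mathcal L^*$ on half of all orientations and pay for it on the other half. Can this happen?
2. Equivariance is motivated by a lack of prior information about the eigenvectors. How much information does it take to improve on $\mathcal L^*$ by a given amount?
3. Which estimators make the best use of such information?

We answer the first question in the negative: a fixed gain costs a number of nats proportional to $p^2$. Under regularity conditions, we determine how this price scales for small gains. If the information may depend on the sample, the scaling changes at the concentration ratio where two clusters of sample eigenvalues touch. For a dense class of spectra and sufficiently low risk levels, we find the price exactly. It is attained by linear shrinkage toward a target chosen from a random dictionary.

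That superefficiency is confined to small sets is an old theme (Le Cam, 1953), and Barron and Hengartner (1998) approach it through information theory. Those results concern consistently estimable parameters, whereas here the risk has a positive limit. Our exact formula adapts the lower bound of Shannon (1959) and the binning argument of Wyner and Ziv (1976). Mao and Zhang (2024) apply Shannon's bound to Wishart matrices under squared error, without side information. For general spectra, we use a different argument, based on rotating sample eigenvectors within short spectral windows. To our knowledge, the size of the superefficiency sets of nonlinear shrinkage has not been determined before.

Section 2 sets up the problem. Section 3 gives the order of the price, Section 4 gives its exact value, and Section 5 concludes. Proofs are deferred to the appendix.

## 2 Improving on Shrinkage in Large Dimensions

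### 2.1 Framework

**Assumption 2.1** (Dimension). *As $n\to\infty$, $p/n\to c\in(0,\infty)\setminus\{1\}$.*

**Assumption 2.2** (Population Eigenvalues). *$T_n$ is a nonrandom $p\times p$ diagonal matrix with nondecreasing entries in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $H$ that is not a point mass.*

**Assumption 2.3** (Data). *We observe $Y=X\sqrt\Sigma$, where $X$ is an $n\times p$ matrix of independent standard normal variables and $\Sigma=OT_nO'$ for an unknown orthogonal matrix $O$.*

These three assumptions are in force throughout. Let $\mu_n$ be the law of $OT_nO'$ when $O$ is Haar distributed. Put $S:=Y'Y/n$ and $\kappa:=\overline h/\underline h$. Stein's loss is
$$\mathcal L(\Sigma,M):=\frac1p\mathsf{Tr}(\Sigma^{-1}M)-\frac1p\log\det(\Sigma^{-1}M)-1 .$$

### 2.2 The Benchmark

Let $F$ be the limiting spectral distribution of $S$. Let $\underline m$ be the Stieltjes transform of the limiting spectral distribution of $YY'/n$, extended to the real axis from above. The optimal shrinkage function of Ledoit and Wolf (2013, equations (3.7) and (6.2)) is $\varphi^*=1/g$, where
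$$g(x):=\frac{c-1}{x}-2\,\mathsf{Re}\,\underline m(x)\quad(x>0),\qquad g(0):=\frac{c}{c-1}\int\frac{dH(t)}t-\underline m(0)\quad(c>1).$$
Its limiting loss is
$$\mathcal L^*:=\int\log t\,dH(t)+\int\log g(x)\,dF(x),$$
which is positive (Lemma A.3).

### 2.3 The Price of an Improvement

An *estimator* is any measurable function of $Y$ with positive-definite values. It may depend on $T_n$.

**Definition 2.1** (Price). *The success set at level $D$ of a list of estimators $\widehat\Sigma^1,\dots,\widehat\Sigma^N$ is*
$$A:=\Big\{\Sigma=OT_nO':\ \mathbb E_\Sigma\min_{j\le N}\mathcal L(\Sigma,\widehat\Sigma^j)\le D\Big\}.$$
*Define*
$$K_n(D):=\frac1{p^2}\inf\log\frac{N}{\mu_n(A)},$$
*where the infimum is over all finite lists. Define $J_n(D)$ in the same way with $N=1$. Lower and upper limits as $n\to\infty$ are denoted by $\underline K,\overline K,\underline J,\overline J$.*

Thus $\exp\{-p^2J_n(D)\}$ is the supremum, over all estimators, of the fraction of orientations on which the risk is at most $D$. The quantity $K_n\le J_n$ also allows an adviser, who sees both $\Sigma$ and $Y$, to name the best member of a list at a charge of $\log N$.

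## 3 The Order of the Price

### 3.1 General Spectra

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for every $D\in(0,\mathcal L^*)$,*
$$0<\underline K(D)\le\overline J(D)\le3\kappa^2\log(\kappa)\Big(\frac1D-\frac1{\mathcal L^*}\Big).$$

**Corollary 3.1.** *Under the same assumptions:*

*(i) For each $D\in(0,\mathcal L^*)$ there is $k>0$ such that any sequence of lists with $\log N=o(p^2)$ has $\mu_n(A)\le e^{-kp^2}$ for large $n$.*

*(ii) If priors $\pi_n$ satisfy $\mathrm{KL}(\pi_n\|\mu_n)=o(p^2)$, their Bayes risks converge to $\mathcal L^*$.*

Appendix B.2 proves both statements. Part (i) covers very large lists. One may apply a banding estimator under all $p!$ orderings of the variables, or fit one model for each graph with $o(p^2)$ edges, and then retain the fit with the smallest true loss. A fixed gain over nonlinear shrinkage is still confined to a fraction $e^{-kp^2}$ of orientations.

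### 3.2 Regular Spectra

For real $u$, define
$$\theta(u):=c\int\frac{t^2}{(t-u)^2}\,dH(t)\in(0,\infty].$$

**Assumption 3.1** (Regular Edges). *$\theta(u)>1$ for all $u\in\mathsf{Supp}(H)$.*

This holds for every $c$ if $H$ has finite support. It also holds if $H$ is supported on finitely many intervals and has a density bounded away from zero on them.

**Definition 3.1** (Cusp). *A cusp is a real $u_*\notin\mathsf{Supp}(H)$ with $\theta(u_*)=1$ and $\theta'(u_*)=0$.*

A cusp produces an interior point of $\mathsf{Supp}(F)$ at which the density vanishes like a cube root; see Hachem et al. (2016) and Lemma A.1. The function $\theta$ is strictly convex on each gap of $\mathsf{Supp}(H)$, so each gap yields a cusp for at most one value of $c$.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 and 3.1 hold and there is no cusp. Then there are $k,C>0$ such that, for all small $\varepsilon>0$,*
$$k\varepsilon\le\underline K(\mathcal L^*-\varepsilon)\le\overline J(\mathcal L^*-\varepsilon)\le C\varepsilon .$$

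Appendix B.3 gives the proof. In this case, hindsight is worth at most a constant factor.

### 3.3 Spectra with a Cusp

**Theorem 3.3.** *Suppose Assumptions 2.1–2.3 and 3.1 hold and there is exactly one cusp. Then there are $k,C>0$ such that, for all small $\varepsilon>0$,*
$$k\varepsilon^{4/3}\le\underline K(\mathcal L^*-\varepsilon)\le\overline K(\mathcal L^*-\varepsilon)\le C\varepsilon^{4/3}.$$

Appendix B.4 gives the proof. In the sample eigenbasis, the posterior variance of an off-diagonal entry of $\Sigma^{-1}$ is proportional to a divided difference of the Bayes shrinkage rule; see (B.5). At a cusp, $\varphi^*$ has infinite slope. A small block of entries is then unusually uncertain, and advice about that block is unusually valuable.

**Remark 3.1.** At a cusp, our bounds place the single-estimator price between the orders $\varepsilon^{4/3}$ and $\varepsilon$. We do not determine its exact order.

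### 3.4 Examples

The baseline design of Ledoit and Wolf (2013) has $c=1/2$ and $H$ equal to the law of $1+\mathrm{Beta}(2,5)$. Here $\theta=\infty$ on $[1,2)$ and $\theta(2)=5/2$, and there is no gap. Theorem 3.2 applies.

Next let $H$ put mass $1/2$ at each of $1$ and $8$. The minimum of $\theta$ on $(1,8)$ is $125c/98$. The price with hindsight therefore has order $\varepsilon^{4/3}$ at $c=98/125$, and order $\varepsilon$ at every other $c\ne1$.

## 4 The Exact Price

For $\gamma\in(0,1)$, put
$$\mathcal L_0(\gamma):=1+\frac{1-\gamma}\gamma\log(1-\gamma),\qquad e(\gamma):=\frac{\log\gamma}4+\frac1{4\gamma}+\frac{1-\gamma^2}{4\gamma^2}\log(1-\gamma).$$
The first function is the limiting Stein's loss of the sample covariance matrix at concentration $\gamma$. It increases from 0 to 1, and we write $\gamma_D$ for its inverse at $D$. Differentiation gives $e'(\gamma)=\mathcal L_0'(\gamma)/(2\gamma)$.

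Let $F_c$ be the Marčenko–Pastur law with ratio $c$. With all integrals taken over $(0,\infty)$, define
$$\mathcal E(H):=\frac12\iint\log\frac{|s-t|}{\sqrt{st}}\,dH(s)\,dH(t),$$
$$\mathcal V(F):=\frac12\iint\log|x-y|\,dF(x)\,dF(y)+\frac{|1-c|}{2c}\int\log x\,dF(x),$$
$$\mathcal I:=\mathcal V(F)-\mathcal V(F_c)-\frac1{2c}\int\log t\,dH(t),\qquad\Phi(D):=\mathcal E(H)-\mathcal I-e(\gamma_D).$$
The three terms of $\Phi$ measure the volume of the set of orientations, the information in the sample, and the volume of a ball of radius $D$ for Stein's loss.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, if $\mathcal E(H)$ is finite, then $\underline K(D)\ge\Phi(D)$ for all $D\in(0,1)$.*

**Assumption 4.1** (Divisibility). *The law of $1/t$ under $H$ is the limiting sample spectral distribution generated, at some concentration $c_0\in(0,1)$, by a population law $H_0$ with compact support in $(0,\infty)$.*

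Letting $c_0\to0$ shows that such laws $H$ are weakly dense among the laws with compact support in $(0,\infty)$. Put $\gamma_0:=cc_0/(c+c_0)$.

**Theorem 4.2.** *Under Assumptions 2.1–2.3 and 4.1, for every $D\in(0,\mathcal L_0(\gamma_0)]$,*
$$\lim_{n\to\infty}J_n(D)=\lim_{n\to\infty}K_n(D)=\Phi(D).$$

The estimator that attains this limit starts from a dictionary of targets $\Psi_j$, drawn before the data are seen, and a weight $\nu$. It selects the target that maximizes
$$\det(\Psi_j)^{\nu/2}\det(nS+\nu\Psi_j)^{-(n+\nu)/2}.$$
It then reports $(nS+\nu\Psi_j)/(n+\nu)$, with eigenvalues truncated to $[\underline h,\overline h]$.

**Corollary 4.1.** *Suppose Assumptions 2.1–2.3 hold and $1/t$ has law $F_{c_0}$ under $H$, with $c_0\in(0,1)$. Then $\mathcal L^*=\mathcal L_0(\gamma_0)$ and, for every $D\in(0,\mathcal L^*]$,*
$$\lim J_n(D)=\lim K_n(D)=e(\gamma_0)-e(\gamma_D)=\int_D^{\mathcal L^*}\frac{ds}{2\gamma_s}.$$

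These three results are proved in Appendix C. As an illustration, $c=c_0=1/2$ gives $\mathcal L^*\approx0.137$. A risk 10% below this value can be achieved on a fraction $\exp\{-(J+o(1))p^2\}$ of orientations, with $J\approx0.029$, and this exponent cannot be improved.

## 5 Concluding Remarks

For normal data, the limit found by Ledoit and Wolf (2013) constrains every estimator outside an exponentially small set of orientations. This is so even when the population eigenvalues are known. Our constructions show that the speed $p^2$ is correct. They may use the population eigenvalues and exponentially large searches, and are not meant for practical use.

We leave open the exact price outside the range of Theorem 4.2, the single-estimator price at a cusp, and the case of non-normal data.

# Appendix

Write $\Omega:=\Sigma^{-1}$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the operator or Hilbert space norm. Positive constants $k,C$ may change from line to line and never depend on $n$. "With high probability" means with probability tending to one.

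For $I\subset\mathbb R$, let $F(I)$ be its mass and $P(I)$ the corresponding spectral projection of $S$. The nonzero eigenvalues of $S$ are almost surely distinct. With high probability they lie in a fixed compact subset of $(0,\infty)$, because $c\neq1$.

Let $\mathcal D$ be the orthogonal projection onto the space of functions of $S$. In the sample eigenbasis, it deletes off-diagonal entries and averages the diagonal over the null space. It preserves the property of having spectrum in $[1/\overline h,1/\underline h]$. For symmetric $B_1,B_2$ with that property, Taylor's formula gives
$$\tfrac12\underline h^2\|B_2-B_1\|_F^2\le\mathsf{Tr}\big[B_1^{-1}(B_2-B_1)\big]-\log\frac{\det B_2}{\det B_1}\le\tfrac12\overline h^2\|B_2-B_1\|_F^2 .\tag{T}$$

If a function of $(\Sigma,S)$ is invariant under simultaneous orthogonal conjugation, its law is the same for every orientation, and hence under every prior on orientations. In particular, the limits of Appendix A hold under any sequence of priors.

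## A Spectral Windows

### A.1 The Limiting Density

We use the following facts from Silverstein and Choi (1995). For $z\in\mathbb C^+$, the number $u(z):=-1/\underline m(z)$ is the unique solution in $\mathbb C^+$ of
$$z=\zeta(u):=u-cu\int\frac{t}{t-u}\,dH=u+c\int t\,dH-c\int\frac{t^2}{t-u}\,dH .$$
The function $\underline m$ extends continuously to $(0,\infty)$, where $F$ has density $\mathsf{Im}\,\underline m/(c\pi)$.

Since $\zeta(u)\to\infty$ as $u\to\infty$, the function $u$ also extends continuously. With $v:=\mathsf{Im}\,u$, the density of $F$ is $v/(c\pi|u|^2)$, and $g(x)=(c-1)/x+2\,\mathsf{Re}[1/u(x)]$. Call $\{x>0:v(x)>0\}$ the *bulk*. Taking imaginary parts in $z=\zeta(u)$ gives
$$c\int\frac{t^2}{|t-u(z)|^2}\,dH<1\quad(z\in\mathbb C^+),\qquad c\int\frac{t^2}{|t-u(x)|^2}\,dH=1\quad(x\text{ in the bulk}).\tag{A.1}$$

**Lemma A.1.** *Under Assumption 3.1, every $x>0$ in $\mathsf{Supp}(F)$ outside the bulk has $u(x)\notin\mathsf{Supp}(H)$ and $\theta(u(x))=1$.*

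*(i) If $\theta'(u(x))\ne0$, call $x$ an edge. Then $F([x-r,x+r])\ge kr^{3/2}$ for small $r$.*

*(ii) Every cusp $u_*$ equals $u(x_*)$ for exactly one $x_*>0$. As $x\to x_*$,*
$$v(x)\asymp|x-x_*|^{1/3},\qquad g(x_*)-g(x)\sim k\,\mathrm{sign}(x-x_*)\,|x-x_*|^{1/3}.$$

**Proof.** If $u(x)$ is real, Fatou's lemma and (A.1) give $\theta(u(x))\le1$, so $u(x)\notin\mathsf{Supp}(H)$. Near this point $\zeta$ is analytic, with $\zeta'=1-\theta$. If $\theta(u(x))<1$, the local inverse of $\zeta$ is real on the real axis, so $x\notin\mathsf{Supp}(F)$.

At an edge, $\zeta'=0\ne\zeta''$. For $y$ on one side of $x$, both local solutions of $\zeta(u)=y$ are nonreal, with imaginary parts of order $|y-x|^{1/2}$. This proves (i).

For a cusp, $u_*\neq0$ because $\theta(0)=c$. Using $\theta(u_*)=1$, we get
$$x_*:=\zeta(u_*)=cu_*^2\int t(t-u_*)^{-2}\,dH>0 .$$
For $\eta>0$ we have $\zeta(u_*+i\eta)\in\mathbb C^+$. Uniqueness and continuity then give $u(x_*)=u_*$.

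Locally, $\zeta(u)-x_*\sim-\theta''(u_*)(u-u_*)^3/6$, with $\theta''(u_*)>0$. Since $\theta>1$ on a punctured neighborhood of $u_*$, the number $u(x)$ is nonreal for $x\ne x_*$ near $x_*$. The argument of $u(x)-u_*$ therefore tends to $\pi/3$ from the right and to $2\pi/3$ from the left. This proves (ii). ■

### A.2 An Operator Model

We use a standard Fock space construction; see Shlyakhtenko (1998). On $\bigoplus_{j\ge1}L^2(H)^{\otimes j}$, let $\sigma$ multiply the first factor by $t$, and let $\ell\xi:=1\otimes\xi$. Then $\ell^*f(\sigma)\ell=\int f\,dH$. Put
$$y:=\sigma^{1/2}(1+\sqrt c\,\ell),\qquad s:=yy^*.$$

Consider the state given by the vector $1\in L^2(H)$. In this state, $\sigma$ has law $H$ and $(1+\sqrt c\,\ell)(1+\sqrt c\,\ell^*)$ has law $F_c$. The two operators are free. Indeed, an alternating product of centered functions of $\sigma$ and nontrivial monomials $\ell^i\ell^{*j}$ vanishes unless every $\ell$ precedes every $\ell^*$, and in that case its expectation is zero.

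Orthogonally invariant and deterministic matrices with limiting spectral distributions are asymptotically free (Collins and Śniady, 2006). Hence the expected normalized traces of polynomials in $(S,\Omega)$ converge to the corresponding moments of $(s,\sigma^{-1})$.

For $0<r\le x/2$, let $E$ be the spectral projection of $s$ on $[x-r,x+r]$, and set
$$w(x,r):=\|E(\sigma^{-1}-g(x))E\| .$$

**Lemma A.2.** *(i) If $x$ is in the bulk and $r\le Mv(x)^3$, then $w(x,r)\le C\sqrt{r/v(x)}$. The constant depends only on $c$, $H$, $M$, and a lower bound on the distance from $u(x)$ to $\mathsf{Supp}(H)$.*

*Under Assumption 3.1, and for small $r$:*

*(ii) at an edge, $w(x,r)\le Cr^{3/4}$;*

*(iii) at a cusp, $w(x_*,r)\le Cr^{1/3}$.*

**Proof.** Write $u=u(x)$ and define
$$R:=(\sigma-u)^{-1},\qquad\alpha(t):=-\frac{\sqrt c\,t}{t-u},\qquad a:=\alpha(\sigma)\ell,\qquad b:=\overline\alpha(\sigma)\ell,\qquad\beta:=\int\alpha\,dH .$$
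By (A.1) and Lemma A.1, $a$ and $b$ are isometries. Also $\ell^*a=\beta$ and $\ell^*b=\overline\beta$. Expanding and using $x=\zeta(u)$ gives
$$y^*y-x=(1-b^*)(\sigma-u)(1-a),\qquad xg(x)=1+c+2\sqrt c\,\mathsf{Re}\,\beta .\tag{A.2}$$

Every unit vector $\xi$ in the range of $E$ is proportional to $y\psi$, for a unit vector $\psi$ with $\|(y^*y-x)\psi\|\le r$. Then
$$\langle\xi,\sigma^{-1}\xi\rangle=\frac{1+c+2\sqrt c\,\mathsf{Re}\langle\psi,\ell^*\psi\rangle}{\langle\psi,y^*y\psi\rangle},$$
and the denominator is within $r$ of $x$. It therefore suffices to bound $\mathsf{Re}\langle\psi,\ell^*\psi\rangle-\mathsf{Re}\,\beta$.

Put $f:=(\sigma-u)(1-a)\psi$. By (A.2), and because $b$ is an isometry,
$$\|(1-b^*)f\|\le r,\qquad\|(1-b)f\|^2=2\,\mathsf{Re}\langle f,(1-b^*)f\rangle\le2r\|f\| .\tag{A.3}$$

*(i)* Set $\psi_2:=-f/(2iv)$, $\psi_1:=\psi-\psi_2$, $d:=(1-b)\psi_2$, and $m:=\|\psi_2\|$. By (A.3),
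$$\|(1-b^*)\psi_2\|\le r/(2v),\qquad\|d\|^2\le rm/v .$$
The identity $a-b=2ivRb$ gives $\|a-b\|\asymp v$ and
$$(1-a)\psi_1=-d-2ivRd .\tag{A.4}$$

We evaluate $\langle\psi_2,(1-a)\psi_1\rangle$ in two ways. Since $|\langle\psi_2,d\rangle|\le rm/(2v)$, equation (A.4) bounds its modulus by $Cm(r/v+v\|d\|)$. On the other hand,
$$(1-a^*)\psi_2=(1-a^*b)\psi_2+(1-b^*)\psi_2+(b-a)^*d .$$
Here $1-a^*b$ is a scalar with real part $\|a-b\|^2/2\ge kv^2$. With $\eta:=r/v^3\le M$, it follows that
$$|\langle\psi_2,\psi_1\rangle|\le C(\eta+\sqrt{\eta m})(1+m).$$
Since $m^2\le m+|\langle\psi_2,\psi_1\rangle|$, we obtain $m\le C$. Consequently $|\langle\psi_2,\psi_1\rangle|\le C\sqrt\eta$ and $\|d\|\le C\sqrt{r/v}$.

By (A.4) and the definition of $d$, we have $\ell^*\psi=\beta\psi_1+\overline\beta\psi_2+O(\|d\|)$. As $|\mathsf{Im}\,\beta|\le Cv$,
$$|\mathsf{Re}\langle\psi,\ell^*\psi\rangle-\mathsf{Re}\,\beta|\le2|\mathsf{Im}\,\beta|\,|\mathsf{Im}\langle\psi_1,\psi_2\rangle|+C\|d\|\le C\sqrt{r/v}.$$

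*(ii)* Now $u$ is real, $a=b$, and $\chi:=a^*Ra=\theta'(u)/2\ne0$. By (A.2) and (A.3),
$$\langle\psi,(y^*y-x)\psi\rangle=\langle f,Rf\rangle=\chi\|f\|^2+O(r^{1/2}\|f\|^{3/2}).$$
The left side is at most $r$ in modulus. Hence $\|f\|\le Cr^{1/2}$ and $\|f-af\|\le Cr^{3/4}$, so that
$$\psi=a\psi+Raf+O(r^{3/4}).\tag{A.5}$$
Apply $a^*$ to (A.5) and use $\mathsf{Re}\langle\psi,(a^*-1)\psi\rangle=-\|Rf\|^2/2=O(r)$. This gives $\mathsf{Re}\langle\psi,f\rangle=O(r^{3/4})$. Now apply $\ell^*$ to (A.5). Since $\ell^*Ra$ is a real scalar, $\mathsf{Re}\langle\psi,\ell^*\psi\rangle=\beta+O(r^{3/4})$.

*(iii)* Apply (i) with center $x_*+r$ and radius $2r$, and use Lemma A.1(ii). ■

### A.3 Consequences for Matrices

For symmetric $B$, let $[B]_w$ be obtained by truncating its eigenvalues to $[-w,w]$. This is the closest matrix to $B$, in Frobenius norm, among those of operator norm at most $w$. Say that a sequence of random matrices $B$ is *essentially bounded by $w$* if $\mathbb E\|B-[B]_w\|_F^2=o(p)$.

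In forming $g(S)$, we use the value $1/\overline h$ at positive eigenvalues outside the bulk.

**Lemma A.3.** *(i) For $I=[x-r,x+r]$ with $r\le x/4$, the matrix $P(I)(\Omega-g(x))P(I)$ is essentially bounded by $w(x,2r)$.*

*(ii) $\mathbb E\|\mathcal D\Omega-g(S)\|_F^2=o(p)$.*

*(iii) Both $p^{-1}\mathbb E\log\det(\Sigma\,\mathcal D\Omega)$ and $\mathbb E\mathcal L(\Sigma,g(S)^{-1})$ converge to $\mathcal L^*$, and $\mathcal L^*>0$.*

**Proof.** (i) Take a continuous function $0\le\chi\le1$ that equals one on $I$ and zero outside $[x-2r,x+2r]$. By polynomial approximation, the expected spectral distribution of $\chi(S)(\Omega-g(x))\chi(S)$ converges to the law of an operator of norm at most $w(x,2r)$. This matrix is therefore essentially bounded by $w(x,2r)$. So is its compression by $P(I)$.

(ii) Lemma A.2(i) shows that $w(x,r)\to0$ as $r\to0$, uniformly on compact subsets of the bulk. In particular, $1/\overline h\le g\le1/\underline h$ there.

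Given $\eta>0$, choose finitely many disjoint bulk intervals $[x-r,x+r]$ that carry all but $\eta$ of the mass of the bulk, and on each of which $w(x,2r)\le\eta$ and $|g-g(x)|\le\eta$. By (i), they contribute at most $C\eta^2p+o(p)$. The other positive eigenvalues contribute at most $C\eta p+o(p)$.

If $c>1$, the null space contributes $o(p)$, since $\mathsf{Tr}[P(\{0\})\Omega]/(p-n)\to g(0)$ almost surely (Ledoit and Péché, 2011; see Lemma D.1 of Ledoit and Wolf, 2013).

(iii) The two limits follow from (ii) and the identity $\mathsf{Tr}[\Omega g(S)^{-1}]=\mathsf{Tr}[(\mathcal D\Omega)g(S)^{-1}]$.

If $\mathcal L^*=0$, then (T) gives $\mathbb E\|\Omega-g(S)\|_F^2=o(p)$, and hence $\mathbb E\|\Omega S-S\Omega\|_F^2=o(p)$. But a direct calculation in the population eigenbasis gives
$$p^{-1}\mathbb E\|\Omega S-S\Omega\|_F^2\to2c\Big(\int t\,dH\int t^{-1}dH-1\Big)>0 .\qquad■$$

## B Proofs of the Results in Section 3

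### B.1 Rotations within a Window

Fix $D=\mathcal L^*-\varepsilon$ with $\varrho:=\underline K(D)<\infty$. Pass to a subsequence and choose lists with $p^{-2}\log(N/\mu_n(A))\to\varrho$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws under the priors $\mu_n$ and $\mu_n(\cdot\mid A)$. Let $W$ be the first index that minimizes the loss. In this subsection, expectations are taken under $\mathbb Q$. Define
$$G:=\mathbb E[\Omega\mid Y,W],\qquad\Delta:=G-\mathcal DG .$$

**Lemma B.1.** $\liminf p^{-1}\mathbb E\|\Delta\|_F^2\ge2\varepsilon/\overline h^2$.

**Proof.** Given $(Y,W)$, the expected loss is minimized by $G^{-1}$. Therefore $D\ge p^{-1}\mathbb E\log\det(\Sigma G)$. Since $\mathsf{Tr}[(\mathcal DG)^{-1}\Delta]=0$, inequality (T) gives
$$\log\det G\ge\log\det\mathcal DG-\tfrac12\overline h^2\|\Delta\|_F^2 .$$
By Jensen's inequality, $\mathbb E\log\det\mathcal DG\ge\mathbb E\log\det\mathcal D\Omega$. Now apply Lemma A.3(iii). ■

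Call $I=[x-r,x+r]$, with $r\le x/4$, *admissible* if $F(I)>0$ and
$$r\,w(x,2r)\le cF(I)/32 .$$
When $c>1$, also call $\{0\}$ admissible.

**Lemma B.2.** *Let $I$ be admissible, let $\widetilde I\supset I$ be an interval, and put $P:=P(I)$ and $\widetilde P:=P(\widetilde I)$. Suppose that $\widetilde P(\Omega-\widetilde g)\widetilde P$ is essentially bounded by $\widetilde w$, for some constant $\widetilde g$. Then*
$$\limsup\frac1p\mathbb E\|P\Delta\widetilde P\|_F^2\le\frac{64\,\widetilde w^2\varrho}{F(I)} .$$

**Proof.** *Step 1: conditioning.* Let $m$ be the rank of $P$. Let $\mathcal G\cong SO(m)$ consist of the rotations of the range of $P$ that fix its orthogonal complement. Let $\mathcal Z$ record $Y$ and the orbit of $\Omega$ under conjugation by $\mathcal G$, and let $\Omega_0$ represent that orbit.

Under $\mathbb P$, the conditional law $\lambda$ of $\Omega$ given $\mathcal Z$ is that of $V\Omega_0V'$, where $V$ has density proportional to $\exp\{-\frac n2\mathsf{Tr}(SV\Omega_0V')\}$ with respect to Haar measure on $\mathcal G$.

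Let $\lambda_W$ be the conditional law of $\Omega$ given $(\mathcal Z,W)$ under $\mathbb Q$. Compare $\mathbb Q$ with the product of $\mathbb P$ and the uniform law on $\{1,\dots,N\}$. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\lambda_W\|\lambda)\le\log(N/\mu_n(A)).$$

*Step 2: truncation.* If $I=\{0\}$, the density of $V$ is constant, and we put $\overline\lambda:=\lambda$. Otherwise, let $B:=P(\Omega-g(x))P$ and $w:=w(x,2r)$. On the orbit, $\mathsf{Tr}(S\Omega)$ differs from $\mathsf{Tr}[P(S-x)B]$ by a constant.

Define $\overline\lambda$ by replacing $B$ with $[B]_w$ in this expression. Then
$$|\log(d\lambda/d\overline\lambda)|\le nr\sqrt p\,\|B-[B]_w\|_F .$$
By Lemma A.3(i),
$$\mathbb E\,\mathrm{KL}(\lambda_W\|\overline\lambda)\le(\varrho+o(1))p^2 .\tag{B.1}$$

*Step 3: concentration.* We use the Bakry–Émery criterion and Herbst's argument (Anderson et al., 2010, Sections 2.3 and 4.4 and Appendix F). Suppose a density proportional to $e^{-U}$ on a compact connected Riemannian manifold satisfies $\mathrm{Ric}+\mathrm{Hess}\,U\ge\rho>0$. Then every $L$-Lipschitz function $f$ satisfies $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2L^2/(2\rho)$ under that density. By the variational formula for relative entropy, a change of measure shifts the mean of $f$ by at most $L\sqrt{2\,\mathrm{KL}/\rho}$.

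In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. Truncation commutes with conjugation. Hence, along a unit-speed geodesic $e^{tZ}V$, the second derivative of the truncated potential is at most $2nrw\le ncF(I)/16$ in modulus.

For large $n$, we may thus take $\rho=pF(I)/8$ on the event $m\ge0.9\,pF(I)$. This event depends only on $Y$ and has probability tending to one. Its complement contributes $o(p)$ to $\mathbb E\|P\Delta\widetilde P\|_F^2$.

Let $\widetilde B:=[\widetilde P(\Omega-\widetilde g)\widetilde P]_{\widetilde w}$, and let $\Gamma$ be its mean under $\overline\lambda$. Elements of $\mathcal G$ commute with $\widetilde P$. So every linear functional of $\widetilde B$ of unit Frobenius norm is $2\widetilde w$-Lipschitz in $V$. Therefore
$$\big\|\mathbb E[\widetilde B\mid\mathcal Z,W]-\Gamma\big\|_F^2\le\frac{64\,\widetilde w^2}{pF(I)}\,\mathrm{KL}(\lambda_W\|\overline\lambda).\tag{B.2}$$

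*Step 4: symmetry.* The matrix $\Gamma$ commutes with every element of $\mathcal G$ that commutes with $S$. These elements include the sign changes of any two sample eigenvectors in the window, and all of $\mathcal G$ if $I=\{0\}$. Since $m\ge3$, it follows that $P(\Gamma-\mathcal D\Gamma)=0$.

The map $M\mapsto P(M-\mathcal DM)\widetilde P$ is a linear Frobenius contraction that depends only on $Y$. It annihilates $\Gamma$, and it takes the same value at $\Omega$ and at $\widetilde P(\Omega-\widetilde g)\widetilde P$. Apply this map inside (B.2), and then condition on $(Y,W)$ using Jensen's inequality. The claim follows from (B.1) and essential boundedness. ■

Now take $\widetilde I=\mathbb R$, $\widetilde g=0$, and $\widetilde w=1/\underline h$. For every finite union $U$ of admissible sets, we obtain
$$\limsup p^{-1}\mathbb E\|P(U)\Delta\|_F^2\le C_U\,\varrho,\tag{B.3}$$
where $C_U$ does not depend on $\varepsilon$. Since $\|\Delta\|\le1/\underline h$, Lemma B.1 then gives
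$$2\varepsilon/\overline h^2\le C_U\,\varrho+(1-F(U))/\underline h^2 .\tag{B.4}$$

### B.2 Proof of Theorem 3.1 and Corollary 3.1

*Lower bound.* At a bulk point, $r\,w(x,2r)=O(r^{3/2})$ and $F([x-r,x+r])\asymp r$. Every bulk point is therefore the center of an admissible interval. By compactness, we can choose $U$ with $1-F(U)\le\varepsilon/\kappa^2$. Then (B.4) gives $\varrho>0$.

*Upper bound.* Keep $p$ fixed and use the prior $\mu_n$. Let $G_j$ be the posterior mean of $\Omega$ after $j$ observations, and let $\rho_j:=p^{-1}\mathbb E\log\det(\Sigma G_j)$ be the Bayes risk. Lemma A.3 gives $\limsup\rho_n\le\mathcal L^*$. By (T) and the martingale property,
$$\rho_j-\rho_{j+1}\ge\frac{\underline h^2}{2p}\,\mathbb E\|G_{j+1}-G_j\|_F^2 .$$

Let $z$ be observation number $j+1$. Since $\mathbb E[z'G_{j+1}z]=\mathbb E[z'\Omega z]=p$,
$$\mathbb E[z'(G_j-G_{j+1})z]=\mathbb E\,\mathsf{Tr}(\Sigma G_j)-p\ge p\rho_j .$$
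Also $\mathbb E\|z\|^4\le3\overline h^2p^2$. The Cauchy–Schwarz inequality yields $\rho_j-\rho_{j+1}\ge\rho_j^2/(6\kappa^2p)$, and hence
$$\frac1{\rho_{n+m}}\ge\frac1{\rho_n}+\frac m{6\kappa^2p}.$$
For $0<D_1<D$, the choice $m:=\lceil6\kappa^2p(1/D_1-1/\mathcal L^*)\rceil$ gives $\limsup\rho_{n+m}\le D_1$.

Let $Z$ denote the $m$ additional observations. By Markov's inequality, the event
$$\mathbb E[\mathcal L(\Sigma,G_{n+m}^{-1})\mid\Sigma,Z]\le D$$
has probability at least $k>0$ for large $n$. The density of $Z$ given $\Sigma$ is everywhere at most $\kappa^{mp/2}$ times its density under the covariance matrix $\overline h\,\mathbb I$.

By Fubini's theorem, there is a fixed value of $Z$ for which the event holds on a set of matrices $\Sigma$ of measure at least $k\kappa^{-mp/2}$. With $Z$ frozen at that value, $G_{n+m}^{-1}$ is an estimator based on $Y$ alone. Letting $D_1\uparrow D$ completes the proof of the theorem.

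Part (i) of the corollary is immediate. For (ii), let $A$ be the success set of the Bayes estimator at a level $D<\mathcal L^*$. Then
$$\pi_n(A)\le\frac{\mathrm{KL}(\pi_n\|\mu_n)+\log2}{\log(1/\mu_n(A))}\to0,$$
so the Bayes risk is at least $D-o(1)$. Lemma A.3(iii) gives the matching upper bound. ■

### B.3 Proof of Theorem 3.2

At an edge, $r\,w(x,2r)=O(r^{7/4})$, whereas $F([x-r,x+r])\ge kr^{3/2}$. Edges are therefore also centers of admissible intervals. Without a cusp, compactness gives a single finite union $U$ with $F(U)=1$. Then (B.4) yields $\varrho\ge k\varepsilon$. The upper bound follows from Theorem 3.1. ■

### B.4 Proof of Theorem 3.3

Put $P_t:=P([x_*-t,x_*+t])$ for $t\le t_0$, where $t_0$ is small and fixed. The constants below do not depend on $t$.

By Lemmas A.1–A.3, this window has mass of order $t^{4/3}$, and $P_t(\Omega-g(x_*))P_t$ is essentially bounded by $Ct^{1/3}$. The squared Frobenius norm of that matrix is thus at most $Ct^2p$ for large $n$, both in expectation and with high probability.

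*Lower bound.* Divide the shell $\{t/2\le|x-x_*|\le t\}$ into $2j$ intervals of radius $r=t/(4j)$. Each has mass of order $rt^{1/3}$, and Lemma A.2(i) gives $w(x,2r)\le Ct^{1/3}j^{-1/2}$ at its center. For a sufficiently large fixed $j$, all these intervals are admissible. Lemma B.2, with $\widetilde P=P_t$, gives
$$\limsup p^{-1}\mathbb E\|(P_t-P_{t/2})\Delta P_t\|_F^2\le C\varrho\,t^{-2/3}.$$
Since $\Delta$ is symmetric,
$$\|P_t\Delta P_t\|_F^2\le\|P_{t/2}\Delta P_{t/2}\|_F^2+2\|(P_t-P_{t/2})\Delta P_t\|_F^2 .$$
Jensen's inequality and the bound in the preceding paragraph give $\limsup p^{-1}\mathbb E\|P_t\Delta P_t\|_F^2\le Ct^2$.

The part of $\mathsf{Supp}(F)$ at distance at least $t_0$ from $x_*$ has a finite admissible cover. By (B.3), the corresponding rows and columns of $\Delta$ contribute at most $C\varrho$. Summing over dyadic shells and applying Lemma B.1, we find
$$\varepsilon\le C(\varrho\,t^{-2/3}+t^2)\qquad\text{for all }t=2^{-i}t_0,\ i\ge0 .$$
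Choose $t\asymp\sqrt\varepsilon$ with $Ct^2\le\varepsilon/2$. Then $\varrho\ge k\varepsilon^{4/3}$.

*Upper bound.* Work under $\mathbb P$. Let $\lambda_i$ be the sample eigenvalues and $\Omega_{ij}$ the entries of $\Omega$ in the sample eigenbasis. The posterior density is proportional to $\exp\{-\frac n2\sum_i\lambda_i\Omega_{ii}\}$.

An infinitesimal rotation in the $(i,j)$ plane changes $(\Omega_{ii},\Omega_{jj},\Omega_{ij})$ at the rate $(2\Omega_{ij},-2\Omega_{ij},\Omega_{jj}-\Omega_{ii})$. Integration by parts with respect to Haar measure gives
$$n(\lambda_j-\lambda_i)\,\mathbb E[\Omega_{ij}^2\mid Y]=\mathbb E[\Omega_{ii}-\Omega_{jj}\mid Y].\tag{B.5}$$

Let $I_-:=[x_*-t,x_*-t/2]$ and $I_+:=[x_*+t/2,x_*+t]$. Let $B$ be the array of entries $\Omega_{ij}$ with $\lambda_i\in I_-$ and $\lambda_j\in I_+$. Sum (B.5) over these pairs and use Lemmas A.3(ii) and A.1(ii):
$$\liminf\frac1p\mathbb E\|B\|_F^2\ge\frac c{2t}\int_{I_-}\int_{I_+}[g(x)-g(y)]\,dF(y)\,dF(x)\ge k_1t^2 .$$

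With high probability, $B$ has at most $d:=\lceil Ct^{8/3}p^2\rceil$ entries and norm at most $Ct\sqrt p$. On this event, pad it with zeros to obtain a vector in $\mathbb R^d$. The ball of radius $Ct\sqrt p$ has a net of mesh $t\sqrt{k_1p/2}$ that contains zero and has $N\le C^d$ points. Let $W$ index the net point nearest to $B$ on this event, and the point zero otherwise.

Conditional expectation is the best mean-square predictor, so
$$\mathbb E\|\mathbb E[B\mid Y,W]\|_F^2=\mathbb E\|B\|_F^2-\mathbb E\|B-\mathbb E[B\mid Y,W]\|_F^2\ge(k_1t^2/2-o(1))\,p .$$
On the other hand, $\mathbb E[B\mid Y]=0$ by sign symmetry.

Consider the list $\widehat\Sigma^j:=\mathbb E[\Omega\mid Y,W=j]^{-1}$. By (T), for large $n$,
$$\mathbb E\min_j\mathcal L(\Sigma,\widehat\Sigma^j)\le\rho_n-\frac{\underline h^2}{2p}\,\mathbb E\big\|\mathbb E[\Omega\mid Y,W]-G_n\big\|_F^2\le\mathcal L^*-2k_2t^2 .$$
By Markov's inequality, its success set at level $\mathcal L^*-k_2t^2$ has measure at least $k_2t^2/\mathcal L^*$. Hence $\overline K(\mathcal L^*-k_2t^2)\le Ct^{8/3}$. ■

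## C Proofs of the Results in Section 4

### C.1 Volumes

The next lemma is the standard logarithmic-energy estimate (Voiculescu, 1994; Ben Arous and Guionnet, 1997). Let $m/p$ converge to a positive limit and let $a_n/p\to a$. On increasing vectors in $(0,\infty)^m$, define
$$\Lambda(dx):=\prod_{i<j}(x_j-x_i)\prod_ix_i^{a_n}\,dx .$$
Let $\xi$ be a measure of mass $\lim m/p$ on a compact interval $\mathcal X\subset(0,\infty)$. Suppose that
$$\mathcal S:=\frac12\iint\log|x-y|\,d\xi\,d\xi+a\int\log x\,d\xi$$
is finite.

**Lemma C.1.** *(i) For each $\delta>0$, there is a weak neighborhood of $\xi$ such that the vectors in $\mathcal X^m$ with $p^{-1}\sum_i\delta_{x_i}$ in that neighborhood have $\Lambda$-measure at most $e^{(\mathcal S+\delta)p^2}$ for large $n$.*

*(ii) Suppose nondecreasing vectors $x\in\mathcal X^m$ satisfy $p^{-1}\sum_i\delta_{x_i}\to\xi$. Then, for each $\eta>0$,*
$$\Lambda\Big(\prod_i[x_i,x_i+\eta]\Big)\ge e^{(\mathcal S-o(1))p^2}.$$

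**Proof.** For (i), bound $\log|x-y|$ above by the continuous function $\max\{\log|x-y|,-M\}$, and take $M$ large.

For (ii), fix $\eta_1\le\eta$ and restrict to $y_i-x_i\in\frac{\eta_1}{2m}[2i-1,2i]$. This box has Lebesgue measure $e^{-o(p^2)}$. On it,
$$y_j-y_i\ge\max\{x_j-x_i,\ \eta_1(j-i)/(2m)\}\qquad(j>i).$$
Write the sum of the logarithms of these gaps as a double integral over quantiles. The second term in the maximum provides an integrable lower bound, so Fatou's lemma gives the energy term of $\mathcal S$. The remaining term changes by $O(\eta_1)$. Let $\eta_1\to0$. ■

Let $\phi_\Sigma$ be the density of $Y$, and let $q:=\int\phi_\Sigma\,d\mu_n$.

**Lemma C.2.** $p^{-2}\log[\phi_\Sigma(Y)/q(Y)]\to\mathcal I$ *in probability.*

**Proof.** The nonzero eigenvalues of $S$ push Lebesgue measure on $n\times p$ matrices forward to $C_n\Lambda$, where $m=\min(n,p)$, $a_n=(|n-p|-1)/2$, and $C_n$ depends only on the dimensions. The density $q$ depends only on these eigenvalues. Its logarithm changes by at most $np\eta/(2\underline h)$ when each eigenvalue moves by at most $\eta$.

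Since $\int C_nq\,d\Lambda=1$, Lemma C.1(ii) gives $p^{-2}\log[C_nq(Y)]\le-\mathcal V(F)+o_P(1)$. By Lemma C.1(i), the event $C_nq(Y)\le e^{-(\mathcal V(F)+2\delta)p^2}$ has probability at most $e^{-\delta p^2}+o(1)$. Thus
$$p^{-2}\log[C_nq(Y)]\to-\mathcal V(F).$$
The same argument gives $p^{-2}\log[C_n\phi_{\mathbb I}(X)]\to-\mathcal V(F_c)$. Finally, $\phi_\Sigma(Y)=\phi_{\mathbb I}(X)\det(\Sigma)^{-n/2}$. ■

Let $\omega$ be the measure on positive-definite matrices with Haar eigenvectors and eigenvalue measure $\Lambda$, where now $m=p$ and $a_n=-(p+1)/2$. It is proportional to $\det(\Sigma)^{-(p+1)/2}d\Sigma$, and so is invariant under congruence and inversion. For this choice and $\xi=H$, we have $\mathcal S=\mathcal E(H)$.

For $\nu>p$, the inverse Wishart density with respect to $\omega$ is
$$f_\nu(\Sigma\mid M):=Z_\nu^{-1}\exp\{-\tfrac12\nu p\,\mathcal L(\Sigma,M)\},$$
$$Z_\nu=\pi^{-p/2}\Big(\frac{2}\nu\Big)^{\nu p/2}e^{\nu p/2}\prod_{j=1}^p\Gamma\Big(\frac{\nu-j+1}2\Big)\Gamma\Big(\frac j2\Big);$$
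see Muirhead (1982, Section 3.2). If $p/\nu\to\gamma\in(0,1)$, Stirling's formula gives
$$p^{-2}\log Z_\nu\to e(\gamma)-\frac{\mathcal L_0(\gamma)}{2\gamma}.\tag{C.1}$$
Under $f_\nu(\cdot\mid M)$, the eigenvalues of $\Sigma^{-1}M$ are distributed as those of the sample covariance matrix of $\nu$ standard normal vectors. Hence, in probability,
$$\mathcal L(\Sigma,M)\to\mathcal L_0(\gamma),\qquad p^{-2}\log f_\nu(\Sigma\mid M)\to-e(\gamma).\tag{C.2}$$

### C.2 Proof of Theorem 4.1

Fix a positive-definite matrix $M$. Increasing each eigenvalue of $\Sigma$ by at most $\eta$, with the eigenvectors unchanged, increases $\mathcal L(\Sigma,M)$ by at most $\eta/\underline h$. Lemma C.1(ii) therefore gives, uniformly in $M$,
$$\mu_n\{\mathcal L(\cdot,M)\le D\}\,e^{(\mathcal E(H)-o(1))p^2}\le\omega\{\mathcal L(\cdot,M)\le D+\eta/\underline h\}\le Z_\nu\,e^{\nu p(D+\eta/\underline h)/2}.$$
Take $p/\nu\to\gamma_D$, use (C.1), and let $\eta\to0$. This yields
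$$\sup_M\mu_n\{\mathcal L(\cdot,M)\le D\}\le e^{-(\mathcal E(H)-e(\gamma_D)-o(1))p^2}.\tag{C.3}$$

Now take a list with success set $A$, and fix $0<\delta<1-D$. Consider the event
$$\min_j\mathcal L(\Sigma,\widehat\Sigma^j)\le D+\delta,\qquad\phi_\Sigma(Y)\le e^{(\mathcal I+\delta)p^2}q(Y).$$
By Markov's inequality and Lemma C.2, its probability is at least $\delta/2$ for large $n$, uniformly over $\Sigma\in A$. Integrate over $\Sigma$, replace $\phi_\Sigma$ by its upper bound, and apply a union bound for each fixed $Y$. We obtain
$$\frac\delta2\,\mu_n(A)\le N\,e^{(\mathcal I+\delta)p^2}\sup_M\mu_n\{\mathcal L(\cdot,M)\le D+\delta\}.$$
By (C.3), $\underline K(D)\ge\Phi(D+\delta)-\delta$. Let $\delta\to0$. ■

### C.3 Proof of Theorem 4.2

Under Assumption 4.1, $H$ has a bounded density, so Theorem 4.1 applies. Fix $\gamma\in(0,\gamma_0]$. By continuity of $\Phi$, it suffices to prove that $\overline J(D)\le\Phi(\mathcal L_0(\gamma))$ whenever $D>\mathcal L_0(\gamma)$.

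*Step 1: a target correlated with the truth.* Choose integers $\nu_0\le\nu$ with $p/\nu_0\to c_0$ and $p/(n+\nu)\to\gamma$. Put $\gamma_1:=\lim p/\nu$.

Let $\Psi_0^{-1}$ be a Haar rotation of a deterministic matrix whose eigenvalues lie in $\mathsf{Supp}(H_0)$ and have limiting distribution $H_0$. Draw $\widetilde\Sigma$ from $f_{\nu_0}(\cdot\mid\Psi_0)$. Then draw a matrix $Z$ of $\nu-\nu_0$ normal observations with covariance matrix $\widetilde\Sigma$, and set
$$\Psi:=(\nu_0\Psi_0+Z'Z)/\nu .$$
By conjugacy, $\widetilde\Sigma$ has conditional density $f_\nu(\cdot\mid\Psi)$ given $\Psi$.

The law of $\widetilde\Sigma$ is rotation invariant, and its spectral distribution converges to $H$ by Assumption 4.1. Write $f$ for its density with respect to $\omega$. Define $\Sigma$ by replacing the ordered eigenvalues of $\widetilde\Sigma$ with those of $T_n$. Then $\Sigma\sim\mu_n$ and $\|\Sigma-\widetilde\Sigma\|_F^2=o_P(p)$.

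With $X$ independent of everything so far, put
$$Y:=X\sqrt\Sigma,\qquad M:=(Y'Y+\nu\Psi)/(n+\nu).$$
Define $\widetilde M$ likewise from $X\widetilde\Sigma^{1/2}$. Conjugacy and (C.2) give $\mathcal L(\widetilde\Sigma,\widetilde M)\to\mathcal L_0(\gamma)$.

With high probability, the spectra of $\widetilde\Sigma,\Psi,M,\widetilde M$ lie in a fixed compact subset of $(0,\infty)$. Also $\|M-\widetilde M\|_F^2=o_P(p)$. Consequently, in probability,
$$\mathcal L(\Sigma,M)\to\mathcal L_0(\gamma),\qquad\mathcal L(\widetilde\Sigma,M)\to\mathcal L_0(\gamma),\qquad p^{-2}\log\frac{\phi_{\widetilde\Sigma}(Y)}{\phi_\Sigma(Y)}\to0 .\tag{C.4}$$

*Step 2: two likelihood ratios.* Let $q_\Psi$ be the mixture of the normal densities $\phi$ under the prior $f_\nu(\cdot\mid\Psi)$. Bayes' formula is the pointwise identity
$$q_\Psi(Y)\,f_{n+\nu}(\widetilde\Sigma\mid M)=\phi_{\widetilde\Sigma}(Y)\,f_\nu(\widetilde\Sigma\mid\Psi).$$
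Together with (C.1), (C.2), (C.4), and Lemma C.2, it gives
$$p^{-2}\log\frac{q_\Psi(Y)}{q(Y)}\to\iota_2:=\mathcal I+e(\gamma)-e(\gamma_1).\tag{C.5}$$

Fix $\delta>0$. Lemma C.1(i) shows that $f(\widetilde\Sigma)\ge e^{-(\mathcal E(H)+\delta/2)p^2}$ with high probability. Hence, with high probability,
$$p^{-2}\log\frac{f_\nu(\widetilde\Sigma\mid\Psi)}{f(\widetilde\Sigma)}\le\iota_1+\delta,\qquad\iota_1:=\mathcal E(H)-e(\gamma_1).\tag{C.6}$$
Note that $\iota_1-\iota_2=\Phi(\mathcal L_0(\gamma))$.

*Step 3: the dictionary.* Let $\Psi_1:=\Psi$, and add independent copies $\Psi_2,\dots,\Psi_L$, where $L:=\lceil e^{(\iota_2-2\delta)p^2}\rceil$.

Let $\widehat\jmath$ be the unique maximizer of $q_{\Psi_j}(Y)$. Let $\widehat\Sigma$ be $(Y'Y+\nu\Psi_{\widehat\jmath})/(n+\nu)$, with eigenvalues truncated to $[\underline h,\overline h]$. In case of a tie, set $\widehat\jmath:=0$ and $\widehat\Sigma:=\underline h\,\mathbb I$.

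Truncation makes the loss bounded. It cannot increase the loss, because for each unit eigenvector $z$ the convex function $d\mapsto d\,z'\Omega z-\log d$ has its minimum in $[\underline h,\overline h]$.

For $j\ge2$, the data have density $q$ independently of $\Psi_j$. Thus the ratio $q_{\Psi_j}(Y)/q(Y)$ has mean one. The probability that any of these $L-1$ ratios exceeds $e^{(\iota_2-\delta)p^2}$ is at most $e^{-\delta p^2}$. By (C.5), $\widehat\jmath=1$ with high probability.

*Step 4: removing the correlation.* Let $E_j$ be the event, determined by $\Sigma$ and the dictionary, that
$$\mathbb P_\Sigma(\widehat\jmath=j)>1/2\qquad\text{and}\qquad\mathbb E_\Sigma\mathcal L(\Sigma,\widehat\Sigma)\le D .$$
These events are disjoint. By Step 3, (C.4), and boundedness of the loss, $E_1$ has probability tending to one.

Now let $\mathbb P_0$ be the law under which $\widetilde\Sigma,\Psi_1,\dots,\Psi_L$ are independent, with the same marginals. The law used so far has density $f_\nu(\widetilde\Sigma\mid\Psi_1)/f(\widetilde\Sigma)$ with respect to $\mathbb P_0$. So (C.6) gives $\mathbb P_0(E_1)\ge\frac12e^{-(\iota_1+\delta)p^2}$ for large $n$. By symmetry, the success set $A$ of $\widehat\Sigma$ satisfies
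$$\mathbb E_0\,\mu_n(A)\ge L\,\mathbb P_0(E_1)\ge\tfrac12e^{-(\iota_1-\iota_2+3\delta)p^2}.$$
Some fixed dictionary does at least as well as this average. Let $\delta\to0$. ■

### C.4 Proof of Corollary 4.1

In Step 1 above, take $\Psi_0=\mathbb I$ and $\nu=\nu_0$. The truncated matrix $M$ is then rotation equivariant. By (C.4), its risk is at most $\mathcal L_0(\gamma_0)+o(1)$ at every orientation. Thus $\overline J(D)=0$ for $D>\mathcal L_0(\gamma_0)$.

Theorem 3.1 now gives $\mathcal L^*\le\mathcal L_0(\gamma_0)$, and Theorem 4.1 gives $\Phi(\mathcal L_0(\gamma_0))\le0$. Since prices are nonnegative, Theorem 4.2 forces $\Phi(\mathcal L_0(\gamma_0))=0$. Hence $\Phi(D)=e(\gamma_0)-e(\gamma_D)$, which is positive for $D<\mathcal L_0(\gamma_0)$.

By Lemma A.3(iii), $\overline J(D)=0$ for $D>\mathcal L^*$. Therefore $\mathcal L^*=\mathcal L_0(\gamma_0)$. The integral formula follows from $e'(\gamma)=\mathcal L_0'(\gamma)/(2\gamma)$. ■
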